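# The Convex Information Bottleneck Lagrangian on Mini-Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck (IB) problem asks for a representation $T$ of an input $X$ that maximizes $I(T;Y)$ subject to $I(X;T)\le r$. A steep convex IB Lagrangian $I(T;Y)-u(I(X;T))$ solves it to any accuracy with one optimization, even when the IB curve is unknown. In training, however, the penalty is evaluated on mini-batches of $m$ examples, which changes the objective. We determine how much of the guarantee survives for penalties that respect the constraint on every source. We show that (i) among all nonnegative mini-batch penalties, whatever estimator they use, the least worst-case loss of $I(T;Y)$ is exactly $\frac rm(1-\frac1m)^{m-1}$ for $m\ge2$, and it is attained by multiplying the per-example rates; (ii) every nonnegative function of the average of these rates has worst-case loss $r$; and (iii) with $K$ labels, $K$ large and $1\le r\le\frac14\log K$, the best function of the average loses $\Theta(\min\{r,\sqrt{r\log K/m}\})$. The shifted exponential attains this last order if its steepness is matched to the batch size, and it fails if it is much steeper.

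## 1 Introduction

Consider an input $X$ with values in $\mathcal X=\{0,1,2,\dots\}$ and a label $Y$. A *source* is a finitely supported law of $(X,Y)$. An *encoder* is a Markov kernel $x\mapsto q_x$ into a standard Borel space, and it produces a representation $T$ with $Y\leftrightarrow X\leftrightarrow T$. The information bottleneck (Tishby et al., 1999) trades the rate $I(X;T)$ against the relevance $I(T;Y)$. Information is measured in nats unless we say otherwise.

**Definition 1 (IB curve).** *The IB curve of a source is*
$$F(s)=\max\{I(T;Y): I(X;T)\le s\},\qquad s\ge0 .$$

The maximum is attained, and $F$ is concave and nondecreasing (Witsenhausen and Wyner, 1975). Since $0\le F(s)\le s$, it is also 1-Lipschitz.

The IB Lagrangian $I(T;Y)-\beta I(X;T)$ selects a slope of $F$ rather than a rate. When $Y$ is a function of $X$, it cannot separate the points on the increasing part of the curve, and Kolchinsky et al. (2019) repaired this by squaring the rate. Rodríguez Gálvez et al. (2020) extended the repair as follows, where we absorb their multiplier into $u$.

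**Definition 2 (Convex IB Lagrangian).** *For an increasing and strictly convex function $u$, the convex IB Lagrangian is $I(T;Y)-u(I(X;T))$.*

Their examples are powers and exponentials. They observed that a steep shifted exponential pins the rate near a chosen level $r$ without knowledge of $F$, an effect they call *value convergence*. One optimization then replaces a search over multipliers.

This argument applies $u$ to the exact rate. Their training procedure applies it to an estimate from a mini-batch of 128 examples. For a linear penalty and an unbiased estimate the two objectives agree in expectation, but for a strictly convex penalty they do not. We therefore ask: **how accurately can one optimization of a mini-batch objective solve the IB problem, and which penalty does it best?**

Nonlinear rate penalties are also used for variational autoencoders (Kingma et al., 2016; Alemi et al., 2018), and the bias of a nonlinear function of a batch is well studied. Hu et al. (2020) and Levy et al. (2020) bound it by terms of order $m^{-1/2}$ or $m^{-1}$, under variance or boundedness assumptions. Bosák et al. (2026) analyze the modified problem that a penalty-barrier method solves on mini-batches. These works estimate the error of a given objective. We optimize over all penalties and assume no bound on the per-example rates. The closest impossibility results we know are those of Jacob and Thiery (2015), who study which functions of a mean have nonnegative unbiased estimators. Our lower bound does not require the penalty to be an unbiased estimator of any function of the rate.

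Our contributions are the following.

1. We find the exact minimax loss over all nonnegative mini-batch penalties. The optimum is the power IB Lagrangian with exponent $m$, computed as a product over the batch (Theorem 1).
2. We identify the objective that the shifted exponential optimizes on mini-batches. We bound its loss in terms of the number of labels, with no dependence on the size of the input alphabet (Theorem 2).
3. We prove matching lower bounds for every nonnegative function of the batch average, convex or not, and for every steepness of the exponential (Theorem 3).

Section 2 sets up the problem. Section 3 treats general penalties, and Section 4 treats functions of the batch average. Section 5 gives a worked example, and Section 6 concludes. The proofs are in Appendices A–D.

## 2 The IB with mini-batches

### 2.1 Mini-batch objectives

Relevance is normally trained through the cross-entropy. This is an average over examples, so mini-batches do not bias it, and with the best decoder it equals $H(Y)-I(T;Y)$. We therefore keep the term $I(T;Y)$ and concentrate on the penalty. A *model* $\omega$ is an encoder together with any auxiliary parameters that are optimized jointly with it.

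**Definition 3 (Mini-batch Lagrangian).** *A batch penalty of size $m$ consists of a set $\Omega$ of models and a function $\Phi:\Omega\times\mathcal X^m\to[0,\infty)$ such that $\Phi(\omega_0;\cdot)$ is bounded for at least one model $\omega_0$. Neither $\Omega$ nor $\Phi$ depends on the source. Its Lagrangian is*
$$\mathcal L(\omega)=I(T;Y)-\mathbb E\,\Phi(\omega;X_1,\dots,X_m),$$
*where $X_1,\dots,X_m$ are independent copies of $X$.*

Adding a constant to $\Phi$ changes nothing, so the definition covers penalties that are bounded below. It also covers randomized penalties, after averaging over their internal randomness. In applications $\omega_0$ is the constant encoder.

The main examples use the variational bound of Alemi et al. (2017).

**Definition 4 (Per-example rates and plug-in penalties).** *A variational model is an encoder together with a law $Q$ on its output space such that the per-example rates $\kappa(x)=D_{\rm KL}(q_x\|Q)$ are finite. A plug-in penalty is defined on all variational models and has the form*
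$$\Phi=u(\bar\kappa),\qquad \bar\kappa=\frac1m\sum_{i=1}^m\kappa(x_i),$$
*for an arbitrary function $u:[0,\infty)\to[0,\infty)$.*

Writing $p_T$ for the law of $T$, we have
$$\mathbb E\kappa(X)=I(X;T)+D_{\rm KL}(p_T\|Q)\ge I(X;T). \tag{1}$$
The choice $Q=p_T$ gives equality, so the bound itself costs nothing. (The encoder can be set equal to $Q$ outside the support of the source.)

### 2.2 What should a single optimization deliver?

It should respect the rate constraint and lose little relevance. We use maximizing sequences so that the existence of maximizers plays no role.

**Definition 5 (Solution, safety and regret).** *A solution for a source is a limit $(R,J)$ of the points $(I(X;T),I(T;Y))$ along a sequence of models on which $\mathcal L$ tends to its supremum. Fix a target $r>0$ and a class of sources. A penalty is safe on the class if all solutions for all its sources have $R\le r$. Its regret is the supremum of $F(r)-J$ over these sources and solutions.*

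Solutions exist because both informations lie in $[0,H(X)]$. The regret never exceeds $r$. We write $\mathcal P_K$ for the sources with at most $K$ labels and $\mathcal P_\infty$ for all sources.

The difficult sources are those whose information is carried by rare inputs.

**Definition 6 (Sparse source).** *In the source $p_{M,w,b}$, the input is $0$ with probability $1-w$ and otherwise uniform on $\{1,\dots,M\}$. Independently of $X$, the label equals $X$ with probability $b$ and is an erasure symbol otherwise.*

For this source,
$$I(T;Y)=b\,I(X;T),\qquad F(s)=b\min\{s,H(X)\},\qquad H(X)\ge w\log M .$$
Let $a$ be the rate of an encoder when its input is uniform on $\{1,\dots,M\}$, and let $h$ be the binary entropy. The chain rule gives
$$wa\le I(X;T)\le wa+h(w). \tag{2}$$

## 3 The best mini-batch Lagrangian

A product of independent unbiased estimates is unbiased for the corresponding power of the mean (Halmos, 1946). This suggests the *product penalty* on variational models:
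$$\Phi_{\rm prod}=\frac rm\prod_{i=1}^m\frac{\kappa(x_i)}r,\qquad\text{for which}\qquad \mathbb E\,\Phi_{\rm prod}=\frac rm\Big(\frac{\mathbb E\kappa(X)}r\Big)^m .$$
It implements the power IB Lagrangian with exponent $m$ exactly. Our first theorem says that no other estimator, function or class of models does better.

**Theorem 1 (Exact minimax regret).** *Let $r>0$ and $m\ge2$, and put*
$$\varepsilon_m=\frac rm\Big(1-\frac1m\Big)^{m-1}.$$

1. *The product penalty is safe on $\mathcal P_\infty$ and has regret at most $\varepsilon_m$. For every source its solution is unique and lies on the IB curve. If $F(s)=bs$ on $[0,r]$, the solution has rate $r\,b^{1/(m-1)}$.*
2. *Let $\Phi$ be any batch penalty of size $m$ that is safe on $\mathcal P_\infty$. For every $b\in(0,1)$ and $\delta>0$, there is a source with $F(s)=bs$ on $[0,r]$ for which every solution has*
$$R\le r\,b^{1/(m-1)}+\delta .$$

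*Consequently, the least regret of a safe batch penalty on $\mathcal P_\infty$ is exactly $\varepsilon_m$. For $m=1$, statement 2 holds with $R\le\delta$, and every safe penalty has regret $r$.*

The proof is in Appendix A. The value $\varepsilon_m$ lies between $r/(em)$ and $r/(2m)$. The product is optimal at each slope $b$ separately, so the theorem gives the exact extent of value convergence that a batch of size $m$ allows.

The idea of the lower bound is as follows. On a sparse source with small $w$, the rate of a fixed model is nearly linear in $w$. Its expected penalty is nearly a polynomial in $w$ of degree at most $m$ with nonnegative coefficients. No such polynomial bends more sharply than $w^m$.

**Remark 1.** The lower bound on $\Phi$ cannot be dropped. Take $\Phi=\lambda(\kappa(x_1)-r')(\kappa(x_2)-r')$ with $\lambda>0$ and $r'=r-1/(2\lambda)>0$. Moving mass of $Q$ to an unused symbol raises $\kappa$ by any constant, so the problem reduces to maximizing $F(s)-\lambda(s-r')^2$ over $s=\mathbb E\kappa$. The maximizer lies in $[r',r]$. This signed objective is therefore safe, with regret at most $1/(2\lambda)$.

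**Remark 2.** The experiments of Rodríguez Gálvez et al. (2020) use the kernel estimator of Kolchinsky and Tracey (2017), which falls under Definition 3. On a batch this estimator lies in $[0,\log m]$, so a continuous function of it is a bounded penalty. Such a penalty is not safe on $\mathcal P_\infty$ if the encoders can separate arbitrarily many inputs. Indeed, on $p_{M,1,1}$ the optimal value then tends to infinity with $M$.

## 4 Applying a function to the batch average

### 4.1 The shifted exponential

Consider the plug-in penalty with
$$u(s)=\frac1\eta\,e^{\eta(s-r)},\qquad\eta>0. \tag{3}$$
The normalization $u'(r)=1$ loses no generality, since changing the multiplier only shifts $r$. By independence,
$$\mathbb E\,u(\bar\kappa)=u(R_\theta),\qquad\text{where}\quad R_\theta=\frac1\theta\log\mathbb E\,e^{\theta\kappa(X)}\quad\text{and}\quad\theta=\frac\eta m. \tag{4}$$

Thus value convergence still occurs, but it pins the tilted rate $R_\theta$ instead of $I(X;T)$. For a deterministic encoder, the minimum of $R_\theta$ over $Q$ is the Rényi entropy of $T$ of order $1/(1+\theta)$ (Campbell, 1965). As $\eta\to\infty$, the tilted rate tends to the largest per-example rate on the support.

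To compare $R_\theta$ with $I(X;T)$ we need to control the tail of $\kappa$. For optimal encoders, the number of labels is enough to do so.

**Proposition 1 (Per-example rates of optimal encoders).** *Let the source belong to $\mathcal P_K$, let an encoder maximize $I(T;Y)-bI(X;T)$ for some $b>0$, and let $Q=p_T$. Then*
$$\mathbb E\,e^{\kappa(X)}\le K^{1/b}.$$

This is a consequence, for logarithmic loss, of the rate-distortion optimality conditions of Csiszár (1974). Appendix B gives a direct proof. Define
$$\psi(z)=\frac{e^z-1}{z},\qquad \Lambda=\psi^{-1}\Big(\frac K{\min\{r,1\}}\Big).$$
Since $\psi(z)\ge e^{z/2}$, we have $\Lambda\le2\log K$ when $r\ge1$.

**Theorem 2 (Regret of the shifted exponential).** *For all $r,\eta>0$ and $m\ge1$, the penalty (3) is safe on $\mathcal P_\infty$. Along every maximizing sequence, $R_\theta$ converges to a limit that is at most $r$. If $\eta<m$ and $K\ge2$, the regret on $\mathcal P_K$ is at most*
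$$\frac1{e\eta}+\frac{\eta\, r\Lambda}{2(m-\eta)} .$$
*In particular, the choice*
$$\eta^*=\frac m{1+\sqrt{e\,m\,r\Lambda/2}}\qquad\text{gives regret at most}\qquad\sqrt{\frac{2r\Lambda}{em}}+\frac1{em}. \tag{5}$$

The proof is in Appendix C. The first term of the bound would be present with exact rates, and it favors a steep exponential. The second comes from the mini-batches, and it favors a gentle one.

### 4.2 Can another function do better?

It cannot, beyond a constant factor. The next theorem allows any nonnegative $u$, including hinges and non-monotone choices such as $|s-r|$ and $(s-r)^2$.

**Theorem 3 (Limits of plug-in penalties).**

1. *For all $m\ge1$ and $r>0$, every plug-in penalty that is safe on $\mathcal P_\infty$ has regret $r$ on $\mathcal P_\infty$.*

*Moreover, there are absolute constants $c>0$ and $K_0$ such that the following hold for $K\ge K_0$, $1\le r\le\frac14\log K$ and $m\ge1$.*

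2. *Every plug-in penalty that is safe on $\mathcal P_K$ has regret at least $c\min\{r,\sqrt{r\log K/m}\}$ on $\mathcal P_K$.*
3. *For every $\eta>0$, the penalty (3) has regret at least $c\min\{r,\ 1/\eta+\eta r\log K/m\}$ on $\mathcal P_K$.*

The proof is in Appendix D. Together with Theorem 2 and the trivial upper bound $r$, it gives the following.

**Corollary 1 (Minimax order for plug-in penalties).** *For $K\ge K_0$ and $1\le r\le\frac14\log K$, the infimum of the regret over safe plug-in penalties on $\mathcal P_K$ is*
$$\Theta\Big(\min\Big\{r,\sqrt{r\log K/m}\Big\}\Big),$$
*and the shifted exponential with steepness $\eta^*$ attains this order. With an arbitrary steepness $\eta$, its regret is $\Theta(\min\{r,\ 1/\eta+\eta r\log K/m\})$.*

Hence a small regret $\varepsilon$ requires batches of order $r\log K/\varepsilon^2$ if the per-example rates are averaged. If they are multiplied, batches of order $r/\varepsilon$ suffice for any number of labels.

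## 5 A worked example

Take $m=128$, $r=2$ bits and $\eta=200$ per bit, the values used for MNIST by Rodríguez Gálvez et al. (2020), but with variational rates.

With balanced deterministic labels, mini-batches do no harm to the penalty (3). An encoder that reveals $Y$ with a fixed probability and erases it otherwise is IB-optimal, and its per-example rate is constant.

Now consider the deterministic source $p_{1000,\,0.15,\,1}$, which has one background class and 1000 rare classes. Its entropy exceeds 2.1 bits, so $F(r)=2$ bits. By (1) and Jensen's inequality, $\mathbb Ee^{\theta\kappa}\ge1-w+we^{\theta a}$. Theorem 2 and (2) then show that every solution for (3) satisfies
$$J\le h(w)+\frac w\theta\log\Big(1+\frac{e^{\theta r}-1}w\Big). \tag{6}$$

| Objective | Relevance of the solution | Reason |
|---|---|---|
| Shifted exponential of the exact rate | 2 bits | $u'(r)=1=F'(r)$ |
| Mini-batch exponential, $\eta=200$ per bit | less than 1.1 bits | (6) |
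| Mini-batch exponential, $\eta=\eta^*\approx1.85$ per bit | more than 1.6 bits | (5) |
| Product penalty | 2 bits | Theorem 1 |

The product pays for its accuracy with noise. Its second moment is $(\mathbb E\kappa^2/(\mathbb E\kappa)^2)^m$ times its squared mean. The results therefore suggest two ways to aim for a rate.

1. If $u$ is applied to the batch average, use the shifted exponential with steepness near $\eta^*$.
2. If the solution must lie on the IB curve, use the product. To reduce the noise, split the batch into groups of size $k\ge2$ and average their product penalties. The regret is then $\varepsilon_k$.

## 6 Conclusion

With exact rates, one convex Lagrangian solves the IB problem to any accuracy. With a nonnegative penalty on batches of size $m\ge2$, the best worst-case accuracy is exactly $\frac rm(1-\frac1m)^{m-1}$. Two of the families proposed by Rodríguez Gálvez et al. (2020) turn out to be optimal. The power Lagrangian, computed as a product, is exactly minimax. The tuned shifted exponential is minimax up to a constant among functions of the batch average.

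These statements concern global maximizers of a fixed expected objective, and the upper bounds use unrestricted encoders. They do not bound the cost of optimization. They also do not cover methods that carry a running rate estimate or a dual variable between batches (Rezende and Viola, 2018). We have not determined the sharp constant in Corollary 1, or the minimax regret of general batch penalties at a fixed $K$.

## A Proof of Theorem 1

We first record a quantitative form of value convergence.

**Lemma 1.** *Let $G$ be concave and nondecreasing on $[0,\infty)$ with $0\le G(s)\le s$. Let $u$ be increasing, differentiable and strictly convex, with $u'(r)=1$. Then $G-u$ has a unique maximizer $s^*$, every maximizing sequence converges to it, and*
$$s^*\le r,\qquad G(r)-G(s^*)\le u'(s^*)(r-s^*).$$

*Proof.* The function $G$ is 1-Lipschitz. Hence $G-u$ is continuous, strictly concave, and strictly decreasing on $[r,\infty)$. This gives everything but the last inequality. That inequality follows from concavity, because the right derivative of $G$ at $s^*$ is at most $u'(s^*)$. ∎

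### A.1 The product penalty

Let $u(s)=\frac rm(s/r)^m$, and let $s^*$ maximize $F-u$. By (1),
$$\mathcal L(\omega)\le I(T;Y)-u(I(X;T))\le(F-u)(I(X;T)).$$
An encoder attaining $F(s^*)$, with $Q=p_T$, has $\mathcal L\ge(F-u)(s^*)$. By Lemma 1, the only solution is therefore $(s^*,F(s^*))$, with $s^*\le r$ and
$$F(r)-F(s^*)\le r\max_{0\le t\le1}t^{m-1}(1-t)=\varepsilon_m .$$
If $F(s)=bs$ on $[0,r]$, then $u'(s^*)=b$, so $s^*=rb^{1/(m-1)}$.

### A.2 The lower bound

Like Jacob and Thiery (2015), we use the fact that a nonnegative quantity cannot be offset on rare batches. A penalty could be tailored to one value of $w$, so we average over many scales, in the manner of the Hunt–Stein argument.

**Step 1: averaging.** Let $\Phi(\omega_0;\cdot)\le C$. For an integer $N\ge1$, put
$$w_j=e^{-N-j/N},\qquad j=1,\dots,N^2,$$
and choose $M$ with $e^{-2N}\log M\ge r$. For $\gamma\in\{b,1\}$, the source $p_{M,w_j,\gamma}$ has $F(s)=\gamma s$ on $[0,r]$. Let $V_j(\gamma)$ be the supremum of $\mathcal L$ for this source. The model $\omega_0$, safety and $\Phi\ge0$ give
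$$-C\le V_j(\gamma)\le r .$$
Choose any solution for this source and call its rate $R_{j\gamma}$. Then choose a model $\omega_{j\gamma}$ whose rate is within $1/N$ of $R_{j\gamma}$ and whose Lagrangian is within $1/N$ of $V_j(\gamma)$.

For a fixed model $\omega$, the expected penalty under $p_{M,w,\gamma}$ is
$$\sum_{k=0}^m\binom mk w^k(1-w)^{m-k}\phi_k(\omega). \tag{7}$$
Here $\phi_k(\omega)\ge0$ is the conditional mean of $\Phi$ given that exactly $k$ inputs of the batch are nonzero. It depends on neither $w$ nor $\gamma$. Let $c_{jk\gamma}$ be the $k$th term of (7) at $w=w_j$ and $\omega=\omega_{j\gamma}$. These terms are nonnegative, and their sum over $k$ is at most $r+C+2$.

Pass to a subsequence of $N$ along which the averages over $j$ of $V_j(\gamma)$, $R_{j\gamma}$ and $c_{jk\gamma}$ all converge. Call the limits $V(\gamma)$, $\rho_\gamma$ and $c_{k\gamma}$, and put $P_\gamma(t)=\sum_kc_{k\gamma}t^k$. Then
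$$V(\gamma)=\gamma\rho_\gamma-P_\gamma(1),\qquad 0\le\rho_\gamma\le r. \tag{8}$$

**Step 2: changing the scale.** Fix $t>0$ and $\gamma,\gamma'\in\{b,1\}$. Put $i=\lfloor N\log t\rfloor$ and $t_N=e^{i/N}$, so that $t_N\to t$. For all but $O(N)$ of the $N^2$ indices $j$, the number $t_Nw_j=w_{j-i}$ is also on the grid.

For these indices, use the model $\omega_{j\gamma}$ on the source $p_{M,w_{j-i},\gamma'}$. By (2) and (7),
$$V_{j-i}(\gamma')\ge\gamma't_N\Big(R_{j\gamma}-\frac1N-h(e^{-N})\Big)-(1-e^{-N})^{-m}\sum_kc_{jk\gamma}t_N^k .$$
All terms are bounded uniformly in $j$ and $N$. Averaging over $j$ and taking the limit gives
$$V(\gamma')\ge\gamma't\rho_\gamma-P_\gamma(t)\qquad\text{for all }t>0. \tag{9}$$

**Step 3: using the degree.** For $\gamma'=\gamma$, equation (8) shows that (9) is an equality at $t=1$. The right side is therefore maximal there, and $P_\gamma'(1)=\gamma\rho_\gamma$.

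For every $t>0$, the quantity $(t^k-1)/k=\int_1^tz^{k-1}dz$ is nondecreasing in $k\ge1$. Since $c_{k\gamma}\ge0$,
$$P_\gamma(t)-P_\gamma(1)\le\frac{t^m-1}m\sum_kk\,c_{k\gamma}=\gamma\rho_\gamma\,\frac{t^m-1}m .$$
With (8) and (9), this yields
$$V(\gamma')-V(\gamma)\ge\rho_\gamma\Big(\gamma't-\gamma-\gamma\,\frac{t^m-1}m\Big). \tag{10}$$

Let $m\ge2$ and $\tau=b^{-1/(m-1)}$, so that $b\tau^m=\tau>1$. Apply (10) with $(\gamma,\gamma',t)=(b,1,\tau)$ and with $(1,b,1/\tau)$, and add the two inequalities:
$$0\ge\Big(1-\frac1m\Big)(\tau-b)\Big(\rho_b-\frac{\rho_1}\tau\Big).$$
Hence $\rho_b\le r/\tau$. If $m=1$, then (10) gives $V(1)-V(b)\ge\rho_b(1-b)t$ for all $t>0$, so $\rho_b=0$.

**Step 4: conclusion.** The solutions in Step 1 were arbitrary. If statement 2 failed, we could choose them with $R_{jb}>r/\tau+\delta$ for all $j$ and $N$, or with $R_{jb}>\delta$ when $m=1$. This contradicts Step 3.

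For $m\ge2$, the regret is thus at least $br(1-b^{1/(m-1)})$, which equals $\varepsilon_m$ at $b=(1-1/m)^{m-1}$. For $m=1$, it is at least $br$ for every $b<1$. ∎

## B Proof of Proposition 1

Put $Z=\mathbb Ee^{\kappa(X)}$ and $g=e^\kappa/Z$. The function $g$ is bounded on the finite support of $X$, and $\mathbb Eg=1$. For small $\delta>0$, let $T'$ be a new symbol $*$ with probability $\delta g(X)$, and otherwise let $T'=T$.

Use the reference law $Q'$ that gives mass $\delta$ to $*$ and equals $(1-\delta)p_T$ elsewhere. The new per-example rate is
$$(1-\delta g)\kappa+\delta g\log g+(1-\delta g)\log\frac{1-\delta g}{1-\delta}=\kappa+\delta\,(1-g-g\log Z)+O(\delta^2).$$
By (1),
$$I(X;T')\le I(X;T)-\delta\log Z+O(\delta^2).$$

Decode $*$ by the uniform law on the labels, and decode every other output by the old posterior $p_{Y|T}$. Logarithmic losses are nonnegative, so
$$H(Y|T')\le H(Y|T)+\delta\log K .$$
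The Lagrangian of $T'$ therefore exceeds that of $T$ by at least $\delta(b\log Z-\log K)-O(\delta^2)$. Optimality of $T$ forces $b\log Z\le\log K$. ∎

## C Proof of Theorem 2

Define $F_\theta(s)=\sup\{I(T;Y):R_\theta\le s\}$, where the supremum is over variational models. Since $I(X;T)\le\mathbb E\kappa\le R_\theta$, we have $0\le F_\theta\le F$.

The function $F_\theta$ is nondecreasing, and it is also concave. Indeed, choose between two models with an independent coin, include the coin in $T$, and mix the reference laws in the same way. Both $I(T;Y)$ and $\kappa$ then mix linearly, and $R_\theta$ is convex in $\kappa$ by Hölder's inequality.

By (4), $\mathcal L=I(T;Y)-u(R_\theta)$, and its supremum is the maximum of $F_\theta-u$. Apply Lemma 1 with $G=F_\theta$. Along every maximizing sequence, $R_\theta\to s^*\le r$ and $I(T;Y)\to F_\theta(s^*)$. This proves safety. Moreover,
$$F_\theta(r)-F_\theta(s^*)\le(r-s^*)e^{-\eta(r-s^*)}\le\frac1{e\eta}.$$
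The regret bound now follows from the next lemma, and (5) follows by substitution.

**Lemma 2.** *For a source in $\mathcal P_K$ and $0<\theta<1$,*
$$F(r)-F_\theta(r)\le\frac{\theta\,r\Lambda}{2(1-\theta)} .$$

*Proof.* We use three properties of $\psi(z)=\int_0^1e^{zt}dt$ on $z\ge0$.

- **(a)** $\psi(\alpha z)\le\psi(z)^\alpha$ for $\alpha\in[0,1]$, because $\psi$ is log-convex and $\psi(0)=1$.
- **(b)** $1-1/\psi(z)\le z/2$, because $1/\psi(z)+z/2=(z/2)\coth(z/2)\ge1$.
- **(c)** $\psi(\theta z)$ is an increasing concave function of $\psi(z)$. Indeed, $\log\psi'$ is increasing and convex, so $\psi'(\theta z)/\psi'(z)$ is nonincreasing.

We may assume $F\not\equiv0$, so that $F$ has positive right derivative at $0$. Put
$$\lambda=\frac{\theta\Lambda}{1-\theta},\qquad b(s)=\frac\lambda{\psi^{-1}(r/s)}\quad(0<s<r).$$
The function $b(\cdot)$ increases continuously from $0$ to $\infty$. Hence $F(s)-\int_0^sb(z)\,dz$ has a maximizer $R\in(0,r)$. The number $b=b(R)$ is a supergradient of $F$ at $R$, so $0<b\le1$.

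Take an encoder attaining $F(R)$, with $Q=p_T$. Since $F(s)\le F(R)+b(s-R)$ for all $s$, this encoder has rate exactly $R$ and maximizes $I(T;Y)-bI(X;T)$.

Put $L=\Lambda/(b(1-\theta))$. Then $\theta L=\lambda/b$, and so $R\,\psi(\theta L)=r$. Using (a) twice, then $b\le1$, and then Proposition 1, we get
$$R\,\psi(L)=r\,\frac{\psi(L)}{\psi(\theta L)}\ge r\,\psi(L)^{1-\theta}\ge r\,\psi(\Lambda)^{1/b}\ge K^{1/b}\ge\mathbb Ee^\kappa\ge\mathbb E[\kappa\,\psi(\kappa)].$$

Since $\mathbb E\kappa=R$, the function $\kappa/R$ is a probability density with respect to the law of $X$. Under this density, the mean of $\psi(\kappa)$ is at most $\psi(L)$. By (c) and Jensen's inequality, the mean of $\psi(\theta\kappa)$ is at most $\psi(\theta L)$. Therefore
$$R_\theta\le\frac{\mathbb Ee^{\theta\kappa}-1}\theta=\mathbb E[\kappa\,\psi(\theta\kappa)]\le R\,\psi(\theta L)=r .$$
It follows that $F_\theta(r)\ge F(R)$. Finally, by (b),
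$$F(r)-F(R)\le b(r-R)=br\Big(1-\frac1{\psi(\lambda/b)}\Big)\le\frac{r\lambda}2 .\qquad∎$$

## D Proof of Theorem 3

We will use *flat models*. If $X$ is uniform on $M$ symbols, then for each $s\ge0$ there is a variational model with
$$\kappa\equiv s,\qquad I(X;T)=\min\{s,\log M\}.$$
For $s\le\log M$, reveal $X$ with probability $s/\log M$, erase it otherwise, and take $Q=p_T$. For larger $s$, take $T=X$ and let $Q$ give mass $e^{-s}$ to each symbol, with the remainder on an unused symbol. The same device gives a constant encoder with $\kappa\equiv s$ on any source.

### D.1 Statement 1

Subtract a constant so that $\inf u=0$. By safety, the optimal value on $p_{M,1,1}$ is at most $r$. Flat models with $\log M\ge s$ then give $u(s)\ge s-r$ for every $s$.

Now take $p_{M,w,b}$ with $b<1$ and $w\log M\ge r$. Let $A$ be the event that the batch contains a nonzero input, so that $\mathbb P(A)\le mw$. By $u\ge0$, (1) and (2),
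$$\mathbb Eu(\bar\kappa)\ge\mathbb E[(\bar\kappa-r)\mathbf 1_A]\ge\mathbb E[\kappa(X)\mathbf 1_{X\ne0}]-rmw\ge I(X;T)-h(w)-rmw .$$
Constant encoders show that the optimal value is at least $0$. Hence every solution satisfies $(1-b)R\le h(w)+rmw$. The regret is at least $b(r-R)$. Let $w\to0$ and then $b\to1$. ∎

### D.2 Sparse information forces variable rates

For the remaining statements, put
$$M=\lfloor K/2\rfloor-1,\qquad\ell=\log M,\qquad w=r/\ell,\qquad B=1+\log(M^2/w).$$
As $K\to\infty$, we have $1/\ell\le w\le\frac14+o(1)$. Also $h(w)\le r\log(e\ell)/\ell$ and $B\le2\ell+\log(e\ell)$. We can therefore fix $K_0$ so that, throughout the stated range,
$$\ell\ge\tfrac12\log K,\qquad w\le0.3,\qquad h(w)\le r/5,\qquad B\le3(\ell-r). \tag{11}$$

Let $U$ be $0$ with probability $1-w$ and otherwise uniform on $\{1,\dots,M\}$. Let $U'$ be independent of $U$ and uniform on $\{1,\dots,M\}$. We identify the pairs $(U,U')$ with elements of $\mathcal X$. Note that $H(U)\ge w\ell=r$.

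**Lemma 3.** *Let $X=(U,U')$ and $\mu\in[r/2,r]$. Suppose that a variational model has $I(X;T)\ge\mu$ and $I(U;T)\ge0.7r$. Then there is a function $\xi$ with*
$$0\le\xi\le\min\{\kappa,B\},\qquad\mathbb E\xi(X)=\mu,\qquad\operatorname{Var}\xi(X)\ge r\ell/25 .$$

*Proof.* We first show that, for any input law $p$ whose atoms all have mass at least $e^{1-B}$,
$$I(X;T)\le\mathbb E\min\{\kappa(X),B\}. \tag{12}$$
Let $S=\{\kappa>B\}$, $\pi=p(S)$ and $Q'=(1-\pi)Q+\sum_{x\in S}p(x)q_x$. For atoms $x\in S$, we have $D_{\rm KL}(q_x\|Q')\le-\log p(x)\le B-1$. For the other atoms, $D_{\rm KL}(q_x\|Q')\le\kappa(x)-\log(1-\pi)$. Now (12) follows from (1) and $-(1-\pi)\log(1-\pi)\le\pi$.

Start with $\xi=\min\{\kappa,B\}$. Inequality (12) applies both to the law of $X$ and to its conditional law given $U\ne0$. It gives $\mathbb E\xi\ge\mu$ and
$$\mathbb E[\xi\mathbf 1_{U\ne0}]\ge w\,I(U;T\mid U\ne0)\ge I(U;T)-h(w)\ge r/2 .$$

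Scale $\xi$ down on $\{U=0\}$ until its mean is $\mu$. If it reaches zero there first, continue by scaling it down on $\{U\ne0\}$. Since $\mu\ge r/2$, we still have $\mathbb E[\xi\mathbf 1_{U\ne0}]\ge r/2$. Thus
$$\operatorname{Cov}(\xi,\mathbf 1_{U\ne0})\ge r/2-w\mu\ge r/5 .$$
By the Cauchy–Schwarz inequality, $\operatorname{Var}\xi\ge r^2/(25w)=r\ell/25$. ∎

### D.3 Statement 2

Let $\varepsilon>0$ be any upper bound on the regret. We may assume $\varepsilon\le r/12$, since otherwise the desired bound on $\varepsilon$ already holds.

**Step 1: the function $u$ must bend near $r$.** Let $W(\gamma)$ be the optimal value on the uniform source $p_{M,1,\gamma}\in\mathcal P_K$. Its solutions have $r-\varepsilon/\gamma\le R\le r$. Evaluating maximizing sequences for $\gamma=1$ and $\gamma=\frac16$ on the source with $\gamma=\frac13$ gives
$$W(\tfrac13)\ge W(1)-\tfrac23r,\qquad W(\tfrac13)\ge W(\tfrac16)+\tfrac16r-\varepsilon .$$
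Flat models give $W(\gamma)\ge\gamma\min\{s,\ell\}-u(s)$. Combining these inequalities, for every $s\ge0$,
$$u(s)+W(\tfrac13)-\tfrac r3\ \ge\ \chi(s-r)-\varepsilon,\qquad\text{where}\quad\chi(z)=\begin{cases}\min\{z,\ell-r\},&z\ge0,\\ z/6,&z<0.\end{cases} \tag{13}$$
The function $\chi$ is nondecreasing and 1-Lipschitz.

**Step 2: a source whose sparse part is slightly more relevant.** Put $\delta=4\varepsilon/r\le\frac13$ and $X=(U,U')$. Using an independent selector, let $Y=(1,U)$ with probability $\frac13+\delta$, let $Y=(2,U')$ with probability $\frac13$, and let $Y$ be an erasure otherwise. There are at most $2M+2\le K$ labels. Since $U$ and $U'$ are independent,
$$I(T;Y)=(\tfrac13+\delta)I(U;T)+\tfrac13I(U';T)\le\tfrac13I(X;T)+\delta\, I(U;T).$$
Encoding $U$ alone shows that $F(r)=(\frac13+\delta)r$. Encoding $U'$ alone shows that the optimal value of $\mathcal L$ is at least $W(\frac13)$.

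Take a maximizing sequence along which $I(X;T)$, $I(U;T)$ and $I(T;Y)$ converge, to $R$, $R_U$ and $J$ respectively. Safety gives $R_U\le R\le r$, and the regret bound gives
$$\tfrac13(r-R)+\delta(r-R_U)\le\varepsilon .$$
Hence $R\ge r-3\varepsilon$ and $R_U\ge\frac34r$. Also,
$$\lim\mathbb Eu(\bar\kappa)\le J-W(\tfrac13)\le\tfrac r3+4\varepsilon-W(\tfrac13).$$
By (13), a sufficiently late model in the sequence satisfies
$$I(X;T)\ge r-4\varepsilon,\qquad I(U;T)\ge0.7r,\qquad\mathbb E\chi(\bar\kappa-r)\le6\varepsilon .$$

**Step 3: the batch average fluctuates.** Apply Lemma 3 to this model with $\mu=r-4\varepsilon$. Put $v=\operatorname{Var}\xi$ and $Z=\frac1m\sum_i\xi(X_i)-\mu$. Then $\bar\kappa-r\ge Z-4\varepsilon$, so $\mathbb E\chi(Z)\le10\varepsilon$.

Since $Z\le B\le3(\ell-r)$, we have $\chi(Z)\ge Z_+/3-Z_-/6$, where $Z_\pm$ are the positive and negative parts. As $\mathbb EZ=0$, this gives
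$$\mathbb E|Z|\le120\,\varepsilon .$$

On the other hand, $\mathbb EZ^2=v/m$ and $\mathbb EZ^4\le3v^2/m^2+B^2v/m^3$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac v{\sqrt{3mv+B^2}}\ge\frac12\min\Big\{\sqrt{\frac vm},\frac vB\Big\}\ge\frac1{150}\min\Big\{\sqrt{\frac{r\ell}m},\,r\Big\}.$$
The last step uses $v\ge r\ell/25$ and $B\le3\ell$. Since $\ell\ge\frac12\log K$, the statement follows. ∎

### D.4 Statement 3

On $p_{M,1,1/e}$, flat models give $F_\theta(s)=F(s)=s/e$ on $[0,r]$. By Appendix C, the solution has relevance $\max\{r-1/\eta,0\}/e$. The regret is therefore at least
$$\tfrac1e\min\{r,1/\eta\}. \tag{14}$$

Next take $X=(U,U')$ and $Y=U$, so that $F(r)=r$. Suppose that the regret is less than some $\varepsilon\le0.3r$. Late models in a maximizing sequence then have $I(U;T)\ge r-\varepsilon$, and Lemma 3 applies with $\mu=r-\varepsilon$.

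Put $\theta'=\min\{\theta,1/\ell\}$, so that $\theta'(\xi-\mu)\ge-1$. The tilted rate is nondecreasing in the tilt. Moreover, $e^z\ge1+z+z^2/3$ for $z\ge-1$, and $\log(1+y)\ge y/2$ for $0\le y\le1$. Hence
$$R_\theta\ge\mu+\frac1{\theta'}\log\mathbb Ee^{\theta'(\xi-\mu)}\ge r-\varepsilon+\frac1{\theta'}\log\Big(1+\frac{\theta'^2r\ell}{75}\Big)\ge r-\varepsilon+\frac{\theta'r\ell}{150}.$$
By Theorem 2, $R_\theta$ converges to a limit that is at most $r$, so $\varepsilon\ge\theta'r\ell/150$. Thus the regret is at least
$$\tfrac1{150}\min\{r,\ \eta r\ell/m\}, \tag{15}$$
and this also holds trivially if the regret is at least $0.3r$. The larger of (14) and (15) gives the statement. ∎
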